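# Short Proofs for Control Variates with Reversible MCMC Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short, self-contained proofs are given for the two main results of Dellaportas and Kontoyiannis on control variates for reversible MCMC samplers. The first states that the optimal coefficients can be estimated consistently from the sample itself, and that the resulting estimator is asymptotically normal with minimal variance. Its original proof rests on the general theory of $\psi$-irreducible chains. We replace that theory by an elementary $L_1$ inequality, which solves the Poisson equation by duality, and by a brief zero–one law. No splitting, coupling, renewal theory or convergence of transition probabilities is used, even indirectly. The result is obtained for every initial state, under slightly weaker assumptions. The second result, the solution of the Poisson equation for the Gaussian random-scan Gibbs sampler, follows from a single identity for the score, with the coefficients in closed form.

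**Keywords:** control variates, Poisson equation, reversibility, drift condition, Gibbs sampler.

## 1 Introduction

Markov chain Monte Carlo (MCMC) estimates a mean $\pi(F)$ by averaging $F$ along a chain with kernel $P$ and invariant law $\pi$. Subtracting functions of mean zero from $F$ leaves the limit unchanged and may reduce the variance. Henderson (1997) proposed the functions $U_j=G_j-PG_j$ for this purpose. The difficulty is that the best coefficients, and the best basis functions $G_j$, both depend on the solution $\hat F$ of the Poisson equation.

Dellaportas and Kontoyiannis (2010), referred to below as DK, address this with two results, both of which they designate as main results.

- *Optimal coefficients.* For reversible chains, the optimal coefficients have an expression free of $\hat F$. Its empirical versions are strongly consistent and attain the minimal asymptotic variance (DK, Proposition 2, Theorem 3 and Corollary 1).
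- *Basis functions.* For the Gaussian random-scan Gibbs sampler and a co-ordinate function $F$, the solution $\hat F$ is an explicit linear function (DK, Theorem 1).

We prove both in full, as Theorem 2 and Theorem 1 below, respectively.

### 1.1 Outline of the proofs

Section 2 fixes notation. In Section 3 the formula for the optimal coefficients is read off from a difference of squares. In Section 4 the Gaussian control variates are identified as multiples of the components of the score, so that no conditional mean, linear system or determinant has to be computed. These two algebraic steps were already short in DK, and the saving is modest.

The main simplification concerns the limit theory, stated in Section 5 and proved in the Appendix. DK derive it from their Theorem 2, which draws on Theorems 11.3.4, 14.0.1, 17.0.1, 17.4.1, 17.4.2 and 17.4.4 of Meyn and Tweedie (2009). Among these are the $f$-norm ergodic theorem and the bound on $\hat F$ of Glynn and Meyn (1996), which depend on a long development through the split chain. DK also verify their assumptions a second time for the chain of consecutive pairs.

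Here $\hat F$ comes directly from the inequality
$$\pi(W|h|)\le \pi\big((V+bm/\delta)\,|h-Ph|\big),$$
valid for all $h\in L_2(\pi)$ with mean zero on the small set. The quantities $V,W,b,m,\delta$ are those of the drift and minorization conditions. Beyond elementary facts about martingales and the Markov property, we use only the Riesz representation theorem, Birkhoff's ergodic theorem and the martingale central limit theorem. None of these concerns the stability of Markov chains.

### 1.2 Related work

The closest argument we know is that of Taghvaei and Mehta (2020), which follows Bakry et al. (2008). They obtain a Poincaré inequality by integrating the drift condition against a test function centered on the small set, and we borrow this plan. Their argument requires geometric drift and a one-step minorization, neither of which DK assume. Working in $L_1$ removes both requirements. We have not found this route to the Poisson equation elsewhere.

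The existence of $\hat F$ is itself well known. Explicit bounds are given by Hervé and Ledoux (2025) under a special small set condition, and by Glynn et al. (2025) for general Harris chains through a probabilistic representation. Berg et al. (2019) adapt the DK estimator to deterministic sweeps, assuming irreducibility, aperiodicity and geometric drift.

The other ingredients are classical. The residual kernel in Lemma 1 is Doeblin's device; see Hervé and Ledoux (2023) for its use as a substitute for splitting. Lemma 2 is the usual harmonic function argument for Harris chains (Meyn and Tweedie, 2009, Chapter 17), run directly from the assumptions. Forré (2026) gives another route to the law of large numbers, through convergence in total variation. Lemma 3 uses the martingale decomposition of Gordin and Lifšic (1978). Proposition 1 condenses the algebra of DK's Propositions 1 and 2. Finally, the exactness of the score as a control variate for Gaussian means is familiar from the zero-variance method (Assaraf and Caffarel, 1999; Mira et al., 2013).

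## 2 Control Variates for Reversible Chains

### 2.1 The setting

Let $\{X_n\}$ be a Markov chain on a measurable space $(\mathsf X,\mathcal B)$, with kernel $P$ and invariant probability measure $\pi$. We write $\Pr_x$ and $E_x$ when $X_0=x$, and $E_\pi$ when $X_0\sim\pi$. All functions are measurable. By Jensen's inequality, $P$ is a contraction on $L_1(\pi)$ and on $L_2(\pi)$. The chain is assumed throughout to be *reversible*:
$$\pi(g\,Ph)=\pi(h\,Pg),\qquad g,h\in L_2(\pi).$$

For $F\in L_2(\pi)$, put
$$\bar F=F-\pi(F),\qquad \mu_n(F)=\frac1n\sum_{t=0}^{n-1}F(X_t).$$
A *solution of the Poisson equation* is a function $\hat F\in L_2(\pi)$ with $\hat F-P\hat F=\bar F$, $\pi$-a.e.

### 2.2 Control variates

Fix real-valued functions $G=(G_1,\dots,G_k)^t$ in $L_2(\pi)$, with each $P|G_j|$ finite everywhere. For $\theta\in\mathbb R^k$ define
$$U=G-PG,\qquad F_\theta=F-\langle\theta,U\rangle .$$
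Then $\pi(U)=0$. If $\hat F$ solves the Poisson equation for $F$, then $\hat F_\theta=\hat F-\langle\theta,G\rangle$ solves it for $F_\theta$. In terms of the symmetric bilinear form
$$B(g,h)=\pi\big(gh-(Pg)(Ph)\big),$$
set
$$\sigma_\theta^2=B(\hat F_\theta,\hat F_\theta),\qquad \Gamma_{ij}=B(G_i,G_j).$$
Lemma 3 will show that $\sigma^2_\theta$ is the asymptotic variance of $\mu_n(F_\theta)$.

## 3 The Optimal Coefficient Vector and Its Estimators

The form $B$ has two further expressions:
$$B(g,h)=E_\pi\big[(g(X_1)-Pg(X_0))\,(h(X_1)-Ph(X_0))\big],\tag{1}$$
$$B(g,h)=\pi\big((g-Pg)(h+Ph)\big).\tag{2}$$
For (1), integrate the conditional covariance $P(gh)-(Pg)(Ph)$ against $\pi$. For (2), expand the product; the cross terms cancel by reversibility.

By (1), $\Gamma$ is positive semidefinite. By (2), $B(g,\cdot)=0$ whenever $Pg=g$, so $\sigma_\theta^2$ does not depend on which solution $\hat F$ is used.

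**Proposition 1.** *Suppose that a solution $\hat F$ exists and that $\Gamma$ is nonsingular. Then the unique minimizer of $\sigma_\theta^2$ is*
$$\theta^*=\Gamma^{-1}v,\qquad\text{where } v=\pi\big(\bar F\,(G+PG)\big).$$

*Proof.* By (2), $B(\hat F,G_j)=v_j$. Hence
$$\sigma_\theta^2=\sigma_0^2-2\theta^tv+\theta^t\Gamma\theta=\sigma_{\theta^*}^2+(\theta-\theta^*)^t\,\Gamma\,(\theta-\theta^*).\qquad\Box$$

The estimators of DK are built from
$$v_n=\mu_n\big(F(G+PG)\big)-\mu_n(F)\,\mu_n(G+PG),$$
$$\Gamma_n=\mu_n\big(GG^t-(PG)(PG)^t\big),\qquad \mathrm K_n=\frac1{n-1}\sum_{i=1}^{n-1}Y_iY_i^t,$$
where $Y_i=G(X_i)-PG(X_{i-1})$. They are
$$\hat\theta_{n,\Gamma}=\Gamma_n^{-1}v_n,\qquad \hat\theta_{n,\mathrm K}=\mathrm K_n^{-1}v_n,\tag{3}$$
each taken to be zero if its matrix is singular.

## 4 Basis Functions for the Gaussian Gibbs Sampler

Let $\pi=N(\mu,\Sigma)$ be nondegenerate on $\mathbb R^k$, with density $p$ and precision matrix $Q=\Sigma^{-1}$. The random-scan Gibbs kernel is $P=\frac1k\sum_jP_j$, where $P_j$ redraws the co-ordinate $x^{(j)}$ from its full conditional law. Define the matrix $A$ by $A_{ij}=-Q_{ij}/Q_{ii}$ for $i\ne j$, and $A_{ii}=0$.

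**Theorem 1.** *Let $F(x)=x^{(1)}$ and $G_j(x)=x^{(j)}$. The Poisson equation for $F$ is solved, at every $x$, by*
$$\hat F=\sum_{j=1}^k\theta_jG_j,\qquad \theta_j=k\,\Sigma_{1j}Q_{jj}.$$
*The matrix $I-A$ is invertible, and $\theta^t$ is the first row of $k(I-A)^{-1}$.*

*Proof.* Let $s=Q(x-\mu)=-\nabla p/p$. Then $P_js_j=0$, because $\int\partial_jp\,dx^{(j)}=0$. The function $s_j-Q_{jj}G_j$ does not involve $x^{(j)}$, and only the $j$th update changes $G_j$. Therefore
$$s_j=(I-P_j)s_j=Q_{jj}(I-P_j)G_j=kQ_{jj}(I-P)G_j .$$
Since $x-\mu=\Sigma s$, we get $\bar F=\sum_j\Sigma_{1j}s_j=(I-P)\hat F$. Finally, with $\Lambda=\operatorname{diag}(Q_{jj})$, the matrix $I-A=\Lambda^{-1}Q$ has inverse $\Sigma\Lambda$. $\Box$

## 5 Theory

We return to a general reversible chain. Assume that there are functions $V:\mathsf X\to[0,\infty)$ and $W:\mathsf X\to[1,\infty)$, a set $C\in\mathcal B$, a probability measure $\nu$, constants $b,\delta>0$ and an integer $m\ge1$ such that
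$$PV\le V-W+b\,\mathbb I_C,\qquad P^m(x,\cdot)\ge\delta\,\nu(\cdot)\ \text{ for }x\in C,\qquad \pi(V^2)<\infty.\tag{A}$$
These are the conditions of DK, with irreducibility and aperiodicity omitted.

The drift inequality gives $W\le V+b$. Hence $W\in L_2(\pi)$, and $PW\le V+2b$ is finite everywhere. Integrating the drift inequality gives $b\,\pi(C)\ge\pi(W)\ge1$, so $\pi(C)>0$.

Write $L_\infty^W$ for the functions bounded in absolute value by a multiple of $W$. DK take $F,G_1,\dots,G_k\in L^W_\infty$. By the bounds just noted, any such $G$ meets the requirements of Section 2.2, which are all that we ask of it.

The following three lemmas hold under (A).

**Lemma 1.** [Poisson equation] *If $h\in L_2(\pi)$ and $\pi(h\mathbb I_C)=0$, then*
$$\pi(W|h|)\le\pi\big((V+bm/\delta)\,|h-Ph|\big).\tag{4}$$
*Consequently, the Poisson equation has a solution $\hat F\in L_2(\pi)$ for every $F\in L_\infty^W$.*

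**Lemma 2.** [LLN] *If $\Phi:\mathsf X^2\to\mathbb R$ satisfies $E_\pi|\Phi(X_0,X_1)|<\infty$, then for every initial state,*
$$\frac1n\sum_{t=0}^{n-1}\Phi(X_t,X_{t+1})\to E_\pi\Phi(X_0,X_1)\quad\text{a.s.}$$

**Lemma 3.** [CLT] *If $f:\mathsf X\to\mathbb R$ satisfies $f=H-PH$, $\pi$-a.e., for some $H\in L_2(\pi)$, then for every initial state,*
$$\sqrt n\,\mu_n(f)\xrightarrow{\mathcal D}N\big(0,B(H,H)\big).$$

Here $N(0,0)$ is the point mass at zero. Together the lemmas give the main result.

**Theorem 2.** *Suppose the chain is reversible and satisfies* (A). *Let $F\in L_\infty^W$, let $G$ be as in Section 2.2, and let $\Gamma$ be nonsingular. Let $\hat\theta_n$ be either estimator in* (3). *Then, for every initial state, as $n\to\infty$:*

**(i)** [Consistency] $\hat\theta_n\to\theta^*$ *a.s.*

**(ii)** [LLN] $\mu_n(F_{\hat\theta_n})\to\pi(F)$ *a.s.*

**(iii)** [CLT] $\sqrt n\,[\mu_n(F_{\hat\theta_n})-\pi(F)]\xrightarrow{\mathcal D}N(0,\sigma_{\theta^*}^2)$, *where* $\sigma^2_{\theta^*}=\min_{\theta\in\mathbb R^k}\sigma_\theta^2$.

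The solution $\hat F$ used by DK is bounded by a multiple of $V+1$, so it lies in $L_2(\pi)$. Their $\sigma_\theta^2$ and $\theta^*$ therefore agree with ours, and Theorem 2 contains their Theorem 3 and Corollary 1.

## 6 Concluding Remarks

*Source of the simplification.* The estimators need only some square-integrable solution of the Poisson equation. Convergence of the series $\sum_nP^n\bar F$, and of the laws $P^n(x,\cdot)$, plays no role. Accordingly, we neither use nor reprove the textbook statements on these matters, or the pointwise bound on $\hat F$, that DK collect in parts (i) and (iii) of their Theorem 2.

*Applicability.* Theorem 2 also covers periodic chains, basis functions outside $L_\infty^W$, and the case $\sigma_{\theta^*}^2=0$. The last case is excluded in DK's Corollary 1, and it arises whenever $\hat F$ is a linear combination of the basis functions.

*A step that is no longer needed.* In proving their central limit theorem, DK pass from $G\in L^W_\infty$ to $U\in L_\infty^W$. This uses a bound of $PW$ by a multiple of $W$, which is not among their assumptions. Lemma 3 applies to $U_j=G_j-PG_j$ as it stands, so no such bound is required.

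## Appendix: Proofs of Lemmas 1–3 and Theorem 2

We use three standard limit theorems, in the following forms. The first two can be found in Durrett (2010), and the third is a special case of Hall and Heyde (1980, Corollary 3.1).

- *Lévy's zero–one law.* If $\{\mathcal F_n\}$ is a filtration and $J\in\sigma(\bigcup_n\mathcal F_n)$, then $\Pr(J\mid\mathcal F_n)\to\mathbb I_J$ a.s.
- *Birkhoff's theorem.* If every shift-invariant event of a stationary process has probability 0 or 1, then the time averages of any integrable function of the path converge a.s. to its mean.
- *Martingale CLT.* Let $\{D_t\}$ be square-integrable martingale differences. Suppose that, in probability, for a constant $\sigma^2\ge0$ and every $\epsilon>0$,
$$\frac1n\sum_{t=1}^nE[D_t^2\mid\mathcal F_{t-1}]\to\sigma^2,\qquad \frac1n\sum_{t=1}^nE\big[D_t^2\,\mathbb I_{\{|D_t|>\epsilon\sqrt n\}}\mid\mathcal F_{t-1}\big]\to0.\tag{5}$$
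Then $n^{-1/2}\sum_{t=1}^nD_t\xrightarrow{\mathcal D}N(0,\sigma^2)$.

Below, $\mathcal F_n=\sigma(X_0,\dots,X_n)$.

**Proof of Lemma 1.** Put $r=|h-Ph|$, and note that $|h|-P|h|\le|h|-|Ph|\le r$. Multiply the drift inequality by $|h|$, integrate, and use reversibility:
$$\pi(W|h|)\le\pi\big(V(|h|-P|h|)\big)+b\,\pi(|h|\mathbb I_C)\le\pi(Vr)+b\,\pi(|h|\mathbb I_C).\tag{6}$$

The kernel $R(x,\cdot)=P^m(x,\cdot)-\delta\,\mathbb I_C(x)\nu(\cdot)$ is nonnegative and has total mass $1-\delta\,\mathbb I_C(x)$. Take $g=\operatorname{sgn}(P^mh)$. By reversibility and the assumption $\pi(h\mathbb I_C)=0$,
$$\pi(|P^mh|)=\pi(h\,P^mg)=\pi(h\,Rg)\le\pi(|h|)-\delta\,\pi(|h|\mathbb I_C).$$
Since $h-P^mh=\sum_{i=0}^{m-1}P^i(h-Ph)$, it follows that
$$\delta\,\pi(|h|\mathbb I_C)\le\pi(|h-P^mh|)\le m\,\pi(r).$$
Substituting this in (6) proves (4).

Now choose $c$ with $|\bar F|\le cW$. By (4) and the Cauchy–Schwarz inequality,
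$$|\pi(\bar Fh)|\le c\,\|V+bm/\delta\|_2\,\|h-Ph\|_2 .$$
Neither side changes when a constant is added to $h$, and $\pi(C)>0$, so this bound holds for all $h\in L_2(\pi)$. Thus $h-Ph\mapsto\pi(\bar Fh)$ is a well-defined bounded linear functional on the range of $I-P$. The Riesz representation theorem, applied on the closure of that range, gives $\hat F\in L_2(\pi)$ such that, for all $h\in L_2(\pi)$,
$$\pi(\bar Fh)=\pi\big(\hat F(h-Ph)\big)=\pi\big((\hat F-P\hat F)h\big).$$
Hence $\hat F-P\hat F=\bar F$, $\pi$-a.e. $\Box$

**Proof of Lemma 2.** Let $\tau=\inf\{n\ge0:X_n\in C\}$. By the drift inequality, $V(X_{n\wedge\tau})+n\wedge\tau$ is a supermartingale. So $E_x\tau\le V(x)<\infty$ for every $x$.

Let $J$ be a shift-invariant event and put $u(x)=\Pr_x(J)$. Then $u(X_n)=\Pr_x(J\mid\mathcal F_n)$ is a bounded martingale. Replacing $J$ by its complement if necessary, assume $\nu(u)\ge1/2$. Then $u=P^mu\ge\delta/2$ on $C$, and optional stopping gives $u(x)=E_xu(X_\tau)\ge\delta/2$ for all $x$. By Lévy's law, $\mathbb I_J=\lim_nu(X_n)>0$ a.s., so $\Pr_x(J)=1$ for all $x$.

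Thus each invariant event has probability 1 from all initial states, or probability 0 from all of them. In particular, Birkhoff's theorem gives the stated convergence when $X_0\sim\pi$. This convergence is itself an invariant event, so it holds from every $x$. $\Box$

**Proof of Lemma 3.** Fix a real-valued version of $H$. The functions $PH$ and $q_a$ below are set to zero on the $\pi$-null sets where their defining integrals diverge. Let $S$ be the set of $x$ such that
$$P^t(H^2)(x)<\infty\quad\text{and}\quad P^t|f-H+PH|(x)=0\qquad\text{for all }t\ge0.$$
By invariance, $\pi(S)=1$.

Suppose first that $X_0=x\in S$. Then $D_t=H(X_t)-PH(X_{t-1})$ are square-integrable martingale differences, and a.s.,
$$\sum_{t=0}^{n-1}f(X_t)=\sum_{t=1}^nD_t+H(X_0)-H(X_n).$$
By Lemma 2, $\mu_n(H^2)$ has a finite limit, so $H(X_n)/\sqrt n\to0$ a.s.

To check (5), put $q_a(y)=E_y[D_1^2\,\mathbb I_{\{|D_1|\ge a\}}]$. The first average in (5) equals $\mu_n(q_0)$, which tends to $\pi(q_0)=B(H,H)$ by Lemma 2 and (1). For each fixed $a$, the second average is eventually at most $\mu_n(q_a)$, which tends to $\pi(q_a)$. Since $\pi(q_a)\to0$ as $a\to\infty$, (5) holds, and the martingale CLT proves the claim for $x\in S$.

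From an arbitrary $x$, the first entrance time $\rho$ of $S$ is a.s. finite, because $\mu_n(\mathbb I_S)\to1$. Given $\mathcal F_\rho$, the sum $\sum_{t<n}f(X_t)$ is, for $n>\rho$, a constant plus a sum of $n-\rho$ terms along a chain started in $S$. So the limit holds conditionally on $\mathcal F_\rho$, and hence unconditionally by bounded convergence. $\Box$

**Proof of Theorem 2.** By Lemma 1 a solution $\hat F$ exists, so by Proposition 1 the minimizer of $\sigma^2_\theta$ is $\theta^*=\Gamma^{-1}v$.

The functions $F$, $G$ and $PG$ are square-integrable, so Lemma 2 applies to every average appearing in (3). It gives $v_n\to v$, $\Gamma_n\to\Gamma$ and, by (1), $\mathrm K_n\to\Gamma$, all a.s. Since $\Gamma$ is nonsingular, (i) follows.

Next write
$$\mu_n(F_{\hat\theta_n})-\pi(F)=\mu_n\big(F_{\theta^*}-\pi(F)\big)-\big\langle\hat\theta_n-\theta^*,\,\mu_n(U)\big\rangle .$$
Both terms tend to zero a.s. by Lemma 2 and (i), which proves (ii).

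Finally, multiply this identity by $\sqrt n$. By Lemma 3 with $H=\hat F_{\theta^*}$, the first term converges in distribution to $N(0,\sigma_{\theta^*}^2)$. By Lemma 3 with $H=G_j$, each $\sqrt n\,\mu_n(U_j)$ is bounded in probability, so by (i) the second term tends to zero in probability. This proves (iii). $\Box$
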